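\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{\mathbf{T}}
\newcommand{\Svv}{\vec{\mathbf{S}}}

\title{Mechanism-Blind Capacity of Identical-Quanta Timing Channels under Backlog Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
{\small\em We determine how much information the release times of identical quanta can be guaranteed to carry when the transport mechanism is unknown. The medium may delay and reorder quanta in any causal, input-dependent way, but it neither creates nor destroys them. All that is known is a closed, monotone constraint on the distribution over time of the backlog $Q$, the number of quanta in transit. Let $z_*$ be the largest $z$ for which the geometric law $\Pr\{Q\ge k\}=z^k$ meets the constraint. We prove that the capacity is exactly $\log(1/z_*)$ nats per quantum, with a strong converse, if the constraint is convex or if feedback is available. With neither, the formula can fail. The codes use a shared secret key of logarithmic length. If the constraint makes large backlogs uniformly rare, no key is needed, and feedback then gives zero error. The one formula covers constraints on backlog moments, on overflow frequency, on mean transit time and on the work done by any number of servers. For one server it is the capacity formula of ``Bits Through Queues.''}

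\section{Introduction}

A cell that signals by releasing molecules has some control over when they leave and very little over what happens next. For example:
\begin{itemize}
\item Molecules carried by a common flow are delayed together.
\item Cargo competing for a few motors or pores waits longer when more of it is sent.
\item Molecules bound by a buffer or packed into a carrier may be set free in batches.
\end{itemize}
The transit times in these settings are dependent, and their joint law is seldom known.

Rose, Mian and Song \cite{RMS} argued that information theory can serve biology by giving limits that are blind to mechanism. In their model, identical quanta are released at average rate $\rho$ and suffer i.i.d.\ delays of mean $1/\lambda$. With $\chi=\lambda/\rho$, they gave the lower bound $\max\{\log\chi,0\}$ nats per quantum for every delay density, and a larger bound for exponential delays. They left open how tight these bounds are, whether there is a best emission rate, and when coordinating the emissions pays. Further bounds and scaling laws for independent delays appear in \cite{RM1,RM2,EC,FMEG}, and \cite{GMN} surveys the area.

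The closest exact results concern queues and jammers. Anantharam and Verd\'u \cite{AV} showed that an exponential server of rate $\mu$ carries $\log(\mu/\rho)$ nats per packet, and that no other i.i.d.\ service law with the same mean is worse. Sundaresan and Verd\'u \cite{SV00} extended achievability, with random codes, to a single server that lengthens its service times adversarially. Giles and Hajek \cite{GH} introduced games against delay jammers limited in maximum delay, average delay or buffer size. They found a saddle point for maximum delay and gave bounds for the other constraints. Khanna and Sudan \cite{KS} studied when delay combined with noise makes capacity finite.

Here we assume nothing about the mechanism beyond a limit on its \emph{backlog}, the number of quanta in transit. The limit may be any closed condition on the distribution of the backlog over time that is preserved when the backlog is made smaller. We show that one number decides the capacity: the largest ratio $z_*$ of a geometric law that meets the condition. If the condition is convex, or if the sender has feedback, the capacity is $\log(1/z_*)$ nats per quantum. In general the two ends share a short secret key. They need none if the condition makes large backlogs uniformly rare.

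Two constructions lie behind this result. For each $z$, one causal medium keeps the backlog stochastically below the geometric law of ratio $z$ for \emph{every} input, and defeats every code of a given rate above $\log(1/z)$. In the other direction, a code made of Poisson bursts, with burst sizes tuned by feedback, approaches rate $\log(1/z)$ whenever \emph{any one} of the first $K$ tail probabilities of the backlog is below its geometric value. Here $K$ is any fixed integer. For convex conditions the burst sizes can be chosen in advance.

We first define the problem, then prove the upper and lower bounds and assemble them in Theorem~\ref{thm:main}. We then work out special cases and return to the questions raised in \cite{RMS}.

\section{Problem Definition}

The sender emits $M$ quanta at times $T_1,\dots,T_M\in[0,\tau]$, where $\tau=M/\rho$ and $\rho>0$ is fixed. Simultaneous emissions are allowed. The quanta arrive at times $S_m\ge T_m$. We describe input and output by the counting paths
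$$
x(u)=\#\{m:T_m\le u\},\qquad y(u)=\#\{m:S_m\le u\}.
$$
The receiver sees only $y$, or equivalently the sorted arrival times $\Svv$. The backlog is $Q=x-y\ge0$. Its \emph{profile} $p=(p_1,p_2,\dots)$ is
\begin{equation}
p_k=\frac1\tau\int_0^\tau\one\{Q(u)\ge k\}\,du .
\end{equation}

A \emph{medium} is a measurable rule that produces $y\le x$ from $x$ and a random seed $\omega$. It is \emph{causal} if, for every $u$, the restriction of $y$ to $[0,u]$ is determined by $\omega$ and the restriction of $x$ to $[0,u]$. A medium may depend on $M$ and on the code.

A \emph{specification} is a nonempty set $\K$ of nonincreasing sequences in $[0,1]$ with two properties. It is closed under coordinatewise limits. It is also monotone: if $p\in\K$ and $p'\le p$ is another such sequence, then $p'\in\K$. We call $\K$ \emph{tight} if $\sup_{p\in\K}p_k\to0$ as $k\to\infty$. We define
\begin{equation}\label{eq:zstar}
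z_*=\max\{z\in[0,1]:(z,z^2,z^3,\dots)\in\K\},
\end{equation}
and read $\log(1/0)$ as $\infty$. Logarithms are natural.

The basic example is a budget $\Gamma\ge0$ for a nondecreasing cost $c$ with $c(0)=0$:
\begin{equation}\label{eq:cost}
\frac1\tau\int_0^\tau c(Q(u))\,du=\sum_{k\ge1}\bigl(c(k)-c(k-1)\bigr)p_k\le\Gamma .
\end{equation}
This set is convex, and it is closed by Fatou's lemma. It is tight when $c$ is unbounded, since $c(k)p_k\le\Gamma$. Intersections and finite unions of specifications are again specifications.

A code maps a uniformly distributed message to $x$, and maps $y$ to an estimate of the message. A \emph{key} is a random variable known to both ends and hidden from the medium. The message, the key and $\omega$ are independent. A code without a key is deterministic. With \emph{feedback}, $x(u)$ may also depend on $y$ over $[0,u)$. A rate $R$ is \emph{achievable} for $\K$ if there are codes with at least $e^{MR}$ messages for which
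\begin{equation}
\sup_{\text{causal media}}\Pr\{\text{error and }p\in\K\}\longrightarrow0\qquad(M\to\infty).
\end{equation}
The capacity per quantum, $C_q$, is the supremum of the achievable rates. The capacity per unit time is $C_t=\rho C_q$. Our converses use media for which $p\in\K$ always, so they also hold if only such media are admitted.

We use two standard facts about marked point processes \cite{Bremaud}. Suppose events of finitely many types $k$ occur on a bounded interval, with bounded intensities $\alpha_k(u)$ that are predictable from the past events. First, the list of events $(u_i,k_i)$ has density
\begin{equation}\label{eq:density}
\prod_i\alpha_{k_i}(u_i)\,\exp\Bigl(-\sum_k\int\alpha_k(u)\,du\Bigr)
\end{equation}
with respect to Lebesgue measure on the ordered times and counting measure on the types. Second, for bounded predictable $f_k$, the variable $Z=\sum_if_{k_i}(u_i)-\sum_k\int f_k\alpha_k\,du$ satisfies
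\begin{equation}\label{eq:mart}
E[Z]=0,\qquad E[Z^2]=E\Bigl[\sum_if_{k_i}(u_i)^2\Bigr].
\end{equation}
Point-process likelihoods were applied to the capacity of queues in \cite{SV06}.

\section{Upper Bound on Channel Capacity}\label{sec:upper}

\subsection{A Self-Regulating Medium}

Fix $z\in(0,1]$ and $\epsilon\in(0,1)$, and put
$$
v=(1-\epsilon)z,\qquad \bar h=\frac1{\rho\epsilon^2}.
$$
For each $k=1,\dots,M$ the medium keeps a time constant $h_k(u)$, starting from $h_k(0)=\bar h$. It follows three rules.
\begin{itemize}
\item While $Q\ge k$, it delivers a batch of exactly $k$ quanta with intensity $v^{-k}/h_k(u-)$.
\item Each delivery of size $k$ multiplies $h_k$ by $1-\epsilon$. Between such deliveries, $h_k$ grows at speed $\epsilon$ until it reaches $\bar h$, and then stays there.
\item At time $\tau$ it delivers everything that remains.
\end{itemize}
This medium is causal. Its intensities are bounded for each $M$, because $h_k\ge(1-\epsilon)^M\bar h$.

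Suppose the $h_k$ were frozen and bursts of size $k$ were emitted at Poisson rate $1/h_k$. Then the backlog would satisfy detailed balance with the geometric law of ratio $v$. Reversible queues of this general kind are classical \cite{Kelly,Martin}. The regulation of $h_k$ is what lets us handle every input at once. It is essential that $h_k$ is a function of the past \emph{output} alone.

Let $(u_i,k_i)$ be the deliveries in $[0,\tau)$. Let $N_k$ count those of size $k$, and let $N=\sum_kN_k\le M$. Adding up the changes in $h_k$ and using $h_k>0$ gives
\begin{equation}\label{eq:add}
\sum_{i:\,k_i=k}h_k(u_i-)\le\tau',\qquad\text{where }\tau'=\tau+\bar h/\epsilon .
\end{equation}
Adding up the changes in $\log h_k$ and using $h_k\le\bar h$ gives
$$
\epsilon\int_{\{h_k<\bar h\}}\frac{du}{h_k}\le N_k\log\frac1{1-\epsilon}\le\frac{\epsilon N_k}{1-\epsilon}.
$$
Including the time spent at $\bar h$, we obtain
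\begin{equation}\label{eq:mult}
\int_0^\tau\frac{du}{h_k}\le\frac\tau{\bar h}+\frac{N_k}{1-\epsilon}.
\end{equation}
Both inequalities hold on every sample path. The first will control the backlog and the second the information.

\subsection{The Backlog}

Fix a message and a key, and allow feedback. Then $Q(u-)$ is a function of the past output, so \eqref{eq:density} and \eqref{eq:mart} apply. Define
$$
Z_k=\sum_{i:\,k_i=k}h_k(u_i-)-v^{-k}\tau p_k .
$$
By \eqref{eq:mart} and \eqref{eq:add}, $E[Z_k]=0$ and $E[Z_k^2]\le\bar h\tau'$. Hence, for large $M$ and all $k$,
\begin{equation}\label{eq:meanp}
E[p_k]\le v^k\tau'/\tau\le z^k .
\end{equation}
Moreover, for large $M$ the event $p_k\ge z^k$ implies
$$
-Z_k\ge(1-\epsilon)^{-k}\tau-\tau'\ge k\epsilon\tau-\bar h/\epsilon\ge k\epsilon\tau/2 .
$$
Chebyshev's inequality now gives, uniformly in the input,
\begin{equation}\label{eq:valve}
\Pr\{p_k\ge z^k\text{ for some }k\}\le\sum_{k\ge1}\frac{4\bar h\tau'}{k^2\epsilon^2\tau^2}=O(1/M).
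\end{equation}

To make the bound certain we add a safety valve. The valve opens as soon as, for some $k$, the accumulated time with $Q\ge k$ reaches $z^k\tau$. The medium then delivers its whole backlog and passes all later quanta without delay. The modified medium is causal and always has $p_k\le z^k$ for all $k$. By \eqref{eq:valve}, its output differs from that of the unmodified medium with probability $O(1/M)$.

\subsection{The Information}

Let $P_w$ be the output density of the unmodified medium for message $w$ and a fixed key. The delivery at $\tau$ is determined by the earlier ones and can be ignored. Let $P_0$ be the density of a reference process with intensities $(1-\epsilon)^k/h_k(u-)$, stopped after $M$ events. In this process the $h_k$ are computed from its own events by the same rule. Thus $P_0$ does not depend on $w$.

Write $\Lambda=\sum_k\int_0^\tau v^{-k}h_k^{-1}\one\{Q\ge k\}\,du$. At a delivery of size $k$, the ratio of the two intensities is $((1-\epsilon)^2z)^{-k}$. The sizes add up to at most $M$. So \eqref{eq:density} and then \eqref{eq:mult} give
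\begin{align}
\log\frac{P_w(y)}{P_0(y)}
&\le M\log\frac1{(1-\epsilon)^2z}+\sum_{k=1}^M(1-\epsilon)^k\int_0^\tau\frac{du}{h_k}-\Lambda\notag\\
&\le M\log\frac1{(1-\epsilon)^2z}+\frac\tau{\epsilon\bar h}+N-\Lambda
\;=\;MR_\epsilon+N-\Lambda,\label{eq:llr}
\end{align}
where
$$
R_\epsilon=\log\frac1z+2\log\frac1{1-\epsilon}+\epsilon .
$$
Under $P_w$, the variable $N-\Lambda$ has mean zero and variance at most $M$, by \eqref{eq:mart}.

Let $\mathcal D_w$ be the disjoint decoding sets of a code with $W\ge e^{MR}$ messages. Splitting on the event $N-\Lambda>M^{2/3}$ gives
$$
\frac1W\sum_wP_w(\mathcal D_w)\le M^{-1/3}+\frac{e^{MR_\epsilon+M^{2/3}}}W\sum_wP_0(\mathcal D_w)
\le M^{-1/3}+e^{-M(R-R_\epsilon)+M^{2/3}} .
$$
If $R>\log(1/z)$, we choose $\epsilon$ with $R_\epsilon<R$, and this bound tends to zero. Averaging over the key and adding $O(1/M)$ for the valve proves the following.

\begin{theorem}\label{thm:upper}
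Let $0<z\le1$ and $R>\log(1/z)$. For each $M$ there is a causal medium, independent of the code, that delivers all quanta by time $\tau$ and has $p_k\le z^k$ for every $k$ and every input. On these media the error probability of any sequence of codes with at least $e^{MR}$ messages tends to one, even with feedback and an unlimited key.
\end{theorem}

\section{Lower Bounds on Channel Capacity}\label{sec:lower}

Fix a specification $\K$ and a rate $0<R<\log(1/z_*)$. Choose $z\in(z_*,1)$ and $\delta\in(0,1/3)$ with
\begin{equation}\label{eq:delta}
R<(1-3\delta)\log(1/z)-5\delta .
\end{equation}
Data will be sent during $[0,\tau_1)$, where $\tau_1=(1-2\delta)\tau$. Until Section~\ref{sec:unique}, paths are restricted to this interval and $|x|$ is the number of quanta that $x$ emits in it. The profile $p$ still refers to all of $[0,\tau]$.

\subsection{Poisson Bursts}

Let $X$ consist of independent Poisson streams of bursts. Bursts of size $k\le K$ occur at a piecewise constant rate $r_k(u)$. For counting paths $x\ge y$, define the score
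\begin{equation}\label{eq:score}
A(x,y)=\sum_{k=1}^K\int_0^{\tau_1}r_k(u)\bigl[z^{-k}\one\{x(u)-y(u)\ge k\}-1\bigr]du .
\end{equation}
We ask how likely $X$ is to explain a \emph{fixed} output $y$ with a low score.

Take $x\ge y$ with bursts $(u_i,k_i)$ and $|x|=\sum_ik_i=m$. Multiplying its density \eqref{eq:density} by $z^{-m}e^{-A(x,y)}$ gives
\begin{equation}\label{eq:back}
\prod_ir_{k_i}(u_i)z^{-k_i}\,\exp\Bigl(-\sum_k\int_0^{\tau_1}r_k(u)z^{-k}\one\{x(u)-y(u)\ge k\}\,du\Bigr).
\end{equation}
Now consider a process that starts from level $m$ at time $\tau_1$ and runs backward in time. Whenever it is at least $k$ above $y$, it drops by $k$ with intensity $r_k(u)z^{-k}$. Apart from a null set of paths, $x$ has no jump time in common with $y$. Then $x\ge y$ ensures that each drop of $x$ is permitted, and \eqref{eq:back} is exactly the density of the backward process at $x$. Its integral over all these $x$ is therefore at most one. This proves the basic estimate.

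\begin{lemma}\label{lem:volume}
For every counting path $y$ and every integer $m\ge0$,
$$
E\bigl[\one\{X\ge y,\ |X|=m\}\,e^{-A(X,y)}\bigr]\le z^m .
$$
\end{lemma}

\subsection{Choosing the Burst Sizes}

Since $z>z_*$ and $\K$ is monotone, no $p\in\K$ has $p_k\ge z^k$ for all $k$. The open sets $\{p:p_k<z^k\}$ therefore cover $\K$, which is compact in the product topology. So we can fix $K$ such that
\begin{equation}\label{eq:cover}
\text{every $p\in\K$ has $p_k<z^k$ for some $k\le K$.}
\end{equation}
Put $\gamma=z^{-K}$.

Divide $[0,\tau_1)$ into $n$ blocks of length $\Delta=\tau_1/n$. In block $j$ the sender uses a probability vector $\pi_j$ on $\{1,\dots,K\}$ and sets $r_k=\rho\pi_{j,k}/k$. Quanta are then emitted at mean rate $\rho$. Let $f_{j,k}$ be the fraction of block $j$ during which $Q\ge k$, and define the losses
$$
\ell_{j,k}=\frac{z^{-k}f_{j,k}-1}k\in[-\gamma,\gamma].
$$
Then $A=\rho\Delta\sum_j\pi_j\cdot\ell_j$. Since $\Delta\sum_jf_{j,k}\le\tau p_k$, we have
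\begin{equation}\label{eq:loss}
\rho\Delta\sum_j\ell_{j,k}\le\frac Mk\bigl(z^{-k}p_k-1\bigr)+2\delta M .
\end{equation}

\paragraph{Convex $\K$.}
The projection of $\K$ on its first $K$ coordinates is compact and convex. By \eqref{eq:cover} it misses the orthant $\{p:p_k\ge z^k\text{ for all }k\le K\}$. A separating hyperplane gives weights $a_k\ge0$, not all zero, such that
$$
\sum_{k\le K}a_kp_k\le\sum_{k\le K}a_kz^k\qquad\text{for all }p\in\K .
$$
Take $n=1$ and $\pi_k\propto ka_kz^k$. Then \eqref{eq:loss} becomes
\begin{equation}\label{eq:convex}
A\le M\,\frac{\sum_{k\le K}a_k(p_k-z^k)}{\sum_{k\le K}ka_kz^k}+2\delta M ,
\end{equation}
which is at most $2\delta M$ when $p\in\K$.

\paragraph{General $\K$ with feedback.}
Now the sender learns $\ell_j$ at the end of block $j$. The exponential weights rule \cite[Theorem 2.2]{CL} chooses $\pi_j$ deterministically from $\ell_1,\dots,\ell_{j-1}$ so that, for every sequence of losses in $[-\gamma,\gamma]^K$,
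$$
\sum_j\pi_j\cdot\ell_j\le\min_k\sum_j\ell_{j,k}+\gamma\sqrt{2n\log K}.
$$
(Lomnitz and Feder \cite{LF} used sequential prediction in a similar way to tune the input law of an arbitrarily varying channel.) Fix $n$ with $\gamma\sqrt{2(\log K)/n}\le\delta$. Round each $\pi_j$ to a point of a fixed finite $(\delta/\gamma)$-net of the simplex in the $\ell^1$ norm. This changes $\pi_j\cdot\ell_j$ by at most $\delta$. Since $\rho\Delta n\le M$, statements \eqref{eq:cover} and \eqref{eq:loss} give $A\le4\delta M$ when $p\in\K$.

The two cases can be recorded together.

\begin{lemma}\label{lem:schedule}
Suppose that $\K$ is convex or that feedback is available. There are an integer $n$ and a finite set $\Pi$ of probability vectors, both independent of $M$, and a rule by which the sender chooses a schedule $\sigma=(\pi_1,\dots,\pi_n)\in\Pi^n$, with the following property. Whatever is emitted, the score $A_\sigma$ of the chosen schedule satisfies $A_\sigma(x,y)\le4\delta M$ whenever $p\in\K$. In the convex case the rule uses no feedback.
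\end{lemma}

\subsection{List Decoding}

For each index $i\le V$, each block $j$ and each $\pi\in\Pi$, draw an independent burst pattern on block $j$ with rates $\rho\pi_k/k$. Condition it on having a number of quanta within $\delta M/n$ of the mean $\rho\Delta$. The variance of this number is at most $KM$, so for large $M$ the conditioning event has probability at least $1/2$.

Let $x_{i,\sigma}$ be the concatenation of the patterns of index $i$ along the schedule $\sigma$. It can be emitted block by block as $\sigma$ is chosen, and
\begin{equation}\label{eq:count}
(1-3\delta)M\le|x_{i,\sigma}|\le(1-\delta)M .
\end{equation}

The receiver rounds its observation to $y^-(u)=y(\lfloor Mu\rfloor/M)$ and forms the list
$$
\mathcal L(y)=\bigl\{i:\ x_{i,\sigma}\ge y^-\text{ and }A_\sigma(x_{i,\sigma},y^-)\le5\delta M\text{ for some }\sigma\in\Pi^n\bigr\}.
$$
We have $y^-\le y$, and the two paths differ on a set of measure at most $1$. Rounding thus raises the score by at most $\rho\gamma$. By Lemma~\ref{lem:schedule}, for large $M$ the transmitted index is on the list whenever $p\in\K$.

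Fix a rounded path $y^-$. Over the random choice of patterns, different indices are listed independently. By Lemma~\ref{lem:volume} and \eqref{eq:count}, each is listed with probability at most
$$
\theta=(2|\Pi|)^n\,e^{5\delta M}\,\frac{z^{(1-3\delta)M}}{1-z}.
$$
Take $V=\lfloor1/\theta\rfloor$. The probability that $3M$ or more indices are listed is at most
$$
\frac{(V\theta)^{3M}}{(3M)!}\le M^{-3M}.
$$
There are at most $(M\tau+2)^M=(M^2/\rho+2)^M$ rounded paths. For large $M$, the union bound therefore leaves a choice of patterns for which every list is short. Together with \eqref{eq:delta}, this proves the next lemma.

\begin{lemma}\label{lem:list}
Under the hypothesis of Lemma~\ref{lem:schedule}, there is $R'>R$ such that for all large $M$ some deterministic code on $[0,\tau_1)$ has at least $e^{MR'}$ indices and uses at most $(1-\delta)M$ quanta. Its list always has fewer than $3M$ entries, and contains the transmitted index whenever $p\in\K$.
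\end{lemma}

\subsection{From the List to the Message}\label{sec:unique}

Pruning a list with a secret hash is a known device \cite{Langberg}, as is resolving a list through feedback \cite{Ahlswede}. We give the details for this channel. Unused quanta are always emitted at time $\tau$.

Choose a prime $q\in[M^3,2M^3]$. Assign to the $\lceil e^{MR}\rceil$ messages $w$ distinct polynomials $\phi_w$ over $\mathbb F_q$, each of degree at most $M$ and with zero constant term. There are $q^M$ such polynomials, which is enough for large $M$.

\paragraph{With a key.}
Let the key $(\kappa,\kappa')$ be uniform on $\mathbb F_q^2$. The sender uses the index $(w,t)$, where $t=\phi_w(\kappa)+\kappa'$. The receiver keeps the listed pairs $(w',t')$ that satisfy $t'=\phi_{w'}(\kappa)+\kappa'$.

The list is determined by $(w,t,\omega)$, and given these, $\kappa$ is still uniform. A pair with $w'\ne w$ survives only if $\phi_{w'}(\kappa)-\phi_w(\kappa)=t'-t$. This equation has at most $M$ roots. Hence
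\begin{equation}\label{eq:err}
\Pr\{\text{error and }p\in\K\}\le3M\cdot M/q\le3/M .
\end{equation}

\paragraph{An error-free trailer when $\K$ is tight.}
Choose $H$ such that $p_H<\delta/4$ for all $p\in\K$. At time $\tau_1$ the sender raises $x$ to $m_0=\lfloor(1-\delta)M\rfloor$. Divide $[\tau_1,\tau)$ into $J=\lfloor\sqrt M\rfloor$ equal half-open slots. To send a one in slot $j$, emit $H$ quanta at its left endpoint. To send a zero, emit them at its right endpoint. For large $M$ this uses $JH\le\delta M$ quanta.

The receiver reads a one if $y$ exceeds $m_0+(j-1)H$ during slot $j$. A zero is never misread, because $y\le x$. A one is misread only if $Q\ge H$ throughout the slot, which has length $2\delta\tau/J$. So when $p\in\K$, fewer than $J/8$ bits are misread. By the Gilbert bound there is a binary code of length $J$ and minimum distance at least $J/4$ with at least $2^{J/6}$ words. For large $M$, the trailer can therefore carry any one of $q^2$ symbols without error whenever $p\in\K$.

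\paragraph{No key and no feedback, for tight convex $\K$.}
Enlarge the message to a uniform pair $(w,\kappa)$ with $\kappa\in\mathbb F_q$. Send the index $w$ during $[0,\tau_1)$, and send $(\kappa,\phi_w(\kappa))$ in the trailer. By causality, the list is a function of $(w,\omega)$ and is independent of $\kappa$. Each false entry agrees with the trailer with probability at most $M/q$. So \eqref{eq:err} holds again, now for a deterministic code.

\paragraph{No key, with feedback, for tight $\K$.}
At time $\tau_1$ the sender knows the receiver's list. It sends the position of its message on that list in the trailer. If $p\in\K$, there is no error at all.

\section{Channel Capacity}

Theorem~\ref{thm:upper} with $z=z_*$ provides media that always meet $\K$, because $\K$ is monotone. Section~\ref{sec:lower} provides the codes. Together they prove our main result.

\begin{theorem}[Mechanism-blind capacity]\label{thm:main}
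Let $\K$ be a specification and let $z_*$ be as in \eqref{eq:zstar}. Then
$$
C_q=\log\frac1{z_*}
$$
in each of the following settings:
\begin{enumerate}
\item $\K$ is convex, there is no feedback, and the two ends share a key of $O(\log M)$ nats.
\item $\K$ is convex and tight, and there is neither feedback nor a key.
\item $\K$ is arbitrary, there is feedback, and the two ends share a key of $O(\log M)$ nats.
\item $\K$ is tight, and there is feedback but no key. Here the codes make no errors at all when $p\in\K$.
\end{enumerate}
At any rate above $\log(1/z_*)$, causal media that always meet $\K$ drive the error probability to one, even with feedback and an unlimited key.
\end{theorem}

\subsection{Mutual Information Between $\Tmat$ and $\Svv$}

The figure of merit in \cite{RMS} is mutual information, and so is the payoff in the games of \cite{GH}. Let $\K$ be convex. Say that a causal medium meets $\K$ \emph{on average} if $E[p\mid x]\in\K$ for every input $x$.

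Suppose $z_*>0$, and take the medium of Section~\ref{sec:upper} with $z=z_*$ and no valve. By \eqref{eq:meanp} it meets $\K$ on average. By \eqref{eq:llr}, its output law for any input has divergence at most $MR_\epsilon$ from $P_0$. So $I(\Svv;\Tmat)\le MR_\epsilon$ for every input law.

For the reverse bound, take $z\in(z_*,1)$. Let $X$ be the conditioned burst pattern of the convex case of Section~\ref{sec:lower}, with the remaining quanta emitted at $\tau$. Let $Y$ be the output, let $X'$ be an independent copy of $X$, and put $\psi(x,y)=\one\{x\ge y\}e^{-A(x,y)}$, with paths restricted to $[0,\tau_1)$. The variational inequality for divergence gives
$$
I(\Svv;\Tmat)\ge E[\log\psi(X,Y)]-\log E[\psi(X',Y)].
$$
If the medium meets $\K$ on average, the first term is at least $-2\delta M$, by \eqref{eq:convex}. By Lemma~\ref{lem:volume}, $E[\psi(X',Y)]\le2z^{(1-3\delta)M}/(1-z)$. Letting $M\to\infty$, and then $\epsilon,\delta\to0$ and $z\downarrow z_*$, gives the value of the game.

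\begin{theorem}\label{thm:mi}
Let $\K$ be a convex specification. With suprema over input laws and infima over causal media that meet $\K$ on average,
$$
\lim_{M\to\infty}\frac1M\sup\inf I(\Svv;\Tmat)=\lim_{M\to\infty}\frac1M\inf\sup I(\Svv;\Tmat)=\log\frac1{z_*}.
$$
\end{theorem}

\subsection{Nonconvex Specifications Without Feedback}

By Theorem~\ref{thm:main}, feedback does not raise the keyed capacity of a convex specification. Without convexity it can. Choose time units with $\rho=1$. Let $b\ge2$ be an integer, put $z=b^{-2}$, and take
\begin{equation}\label{eq:union}
\K=\{p:p_1\le z\}\cup\{p:p_2\le z^2\},\qquad\text{so that }z_*=z .
\end{equation}
Round every emission time up to a multiple of $1/b$, and call the resulting multiset the coarse pattern. The number of coarse patterns with exactly $d$ distinct points is
$$
\binom{bM+1}d\binom{M-1}{d-1}\le e(2e)^Mb^d .
$$

Consider two deterministic causal media. The first rounds every emission time up to a multiple of $b^{-2}$ and delivers the quantum then. It has $p_1\le z$, and it produces at most $b^M$ outputs per coarse pattern.

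The second holds the first quantum belonging to each coarse point until that point. It delivers every other quantum at its emission time rounded up to a multiple of $b^{-4}$. Its backlog is $2$ or more only while one of these other quanta is waiting, so $p_2\le z^2$. It produces at most $b^{3(M-d)}$ outputs per coarse pattern.

Codewords with $d\le2M/3$ thus have at most $Me(2e)^Mb^{5M/3}$ outputs in total under the first medium. Codewords with $d>2M/3$ obey the same bound under the second. Without feedback the codeword does not depend on the medium. So for each key, at most twice this many messages are decoded correctly under both media. We conclude the following.

\begin{theorem}\label{thm:nonconvex}
For the specification \eqref{eq:union}, the capacity without feedback is at most $\frac56\log(1/z_*)+\log(2e)$, even with an unlimited key. For large $b$ this is less than $\log(1/z_*)$.
\end{theorem}

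\section{Special Cases}

For the cost constraint \eqref{eq:cost}, $z_*$ is the largest $z\le1$ with $\sum_k(c(k)-c(k-1))z^k\le\Gamma$. The weights in \eqref{eq:convex} can be taken to be $a_k=c(k)-c(k-1)$, truncated at a large $K$. The sender then emits bursts of size $k$ at a rate proportional to $(c(k)-c(k-1))z^k$, with $z$ just above $z_*$. The table lists some instances.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
What is known & $c(Q)$ & $C_q$\\
\hline
one server, mean work $1/\mu$, $\rho<\mu$ & $\one\{Q\ge1\}$ & $\log(\mu/\rho)$\\
$s$ servers, mean work $1/\mu$, $\rho<s\mu$ & $\min\{Q,s\}$ & $-\log z$, where $z+\dots+z^s=\rho/\mu$\\
$Q\ge k$ at most a fraction $\eta$ of the time & $\one\{Q\ge k\}$ & $k^{-1}\log(1/\eta)$\\
mean square backlog at most $\Gamma$ & $Q^2$ & $-\log z$, where $z(1+z)=\Gamma(1-z)^2$\\
mean transit time at most $1/\lambda$ & $Q$ & $\log(1+\lambda/\rho)$\\
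\hline
\end{tabular}
\end{center}

The first three rows use a key, and the last two need none. The first row is the formula of \cite{AV}; compare \cite{SV00}. In any work-conserving queue with $s$ servers, $\int\min\{Q,s\}\,du$ is at most the sum of the service times. By the law of large numbers and the continuity of $z$ in $\mu$, the second row is therefore a lower bound on the capacity of every such queue with i.i.d.\ service times of mean $1/\mu$. For a given queue, the key can be frozen at its best value.

\subsection{Known Mean First Passage}

The total delay is $\sum_m(S_m-T_m)=\int_0^\infty Q\,du\ge\tau\sum_kp_k$. Equality holds for the medium of Theorem~\ref{thm:upper}, which delivers everything by $\tau$. A limit of $M/\lambda$ on the total delay therefore gives the same capacity as the tight convex specification $\sum_kp_k\le1/\chi$, where $\chi=\lambda/\rho$. For that specification, $z_*=1/(1+\chi)$.

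Now let the delays be i.i.d.\ with mean at most $1/\lambda$, as in \cite{RMS}. For any fixed $\chi'<\chi$, we have $\sum_kp_k\le1/\chi'$ with probability tending to one. Theorem~\ref{thm:main} thus yields the following.

\begin{theorem}\label{thm:mean}
Over causal media with total delay at most $M/\lambda$, and with neither key nor feedback,
$$
C_q=\log(1+\chi),\qquad C_t=\rho\log(1+\lambda/\rho).
$$
For each $R<\log(1+\chi)$, a single sequence of deterministic codes of rate $R$ has vanishing error for every i.i.d.\ first-passage law with mean at most $1/\lambda$.
\end{theorem}

At every load, this exceeds both lower bounds of \cite{RMS}. For their general bound $\max\{\log\chi,0\}$ this is clear. Their bound for exponential first passage can be written, with $\xi$ Poisson of mean $1/\chi$, as
$$
\log\chi+E[(\chi\xi-1)\log\xi!]=\log\chi+E[\log(1+\xi)].
$$
By Jensen's inequality this is less than $\log(1+\chi)$.

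\subsection{IID $\Tmat$}

The codes behind Theorem~\ref{thm:mean} use nearly geometric bursts, with mean size close to $1+\rho/\lambda$. We now check that independent emissions cannot replace them at high load.

Let the $T_m$ be i.i.d.\ with any distribution function $F$ on $[0,\tau]$. Assume $\chi\le1/2$, and put $B=\lfloor1/(2\chi)\rfloor$. On each emission the medium draws $U_m$ uniformly between $F(T_m-)$ and $F(T_m)$. Then the $U_m$ are i.i.d.\ uniform on $[0,1]$ and $T_m=F^{-1}(U_m)$, where $F^{-1}$ is the quantile function. For $0\le j\le M/B$, let $G_j=\#\{m:U_m\le jB/M\}$. Let $\zeta$ be an independent uniform variable on $\{0,\dots,B-1\}$. At time $F^{-1}(jB/M)$, for $j\ge1$, the medium raises $y$ to
$$
\max\bigl\{0,\ B\lfloor(G_j+\zeta)/B\rfloor-\zeta\bigr\}\in(G_j-B,\,G_j].
$$
It delivers the rest at $\tau$. This medium is causal. If $u<\tau$ and $jB\le MF(u)<(j+1)B$, then $E[x(u)]\le(j+1)B$ and $E[y(u)]\ge(j-1)B$. Hence $E[Q(u)]\le2B\le1/\chi$, and the expected total delay is at most $M/\lambda$.

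The output is determined by $\zeta$ and the integers
$$
e_j=\lfloor(G_j+\zeta)/B\rfloor-\lfloor(G_{j-1}+\zeta)/B\rfloor-1 .
$$
The increment $G_j-G_{j-1}$ is binomial with mean $B$. Averaging over $\zeta$ gives
$$
E|e_j|=E|G_j-G_{j-1}-B|/B\le B^{-1/2}.
$$
An integer variable with mean absolute value at most $\eta\le1$ has entropy at most $\eta\log(4e/\eta)$. This follows from the geometric maximum-entropy bound for its magnitude, plus $\eta\log2$ for its sign. Bounding the mutual information by the output entropy proves our last result.

\begin{theorem}\label{thm:iid}
Let $\chi\le1/2$ and $B=\lfloor1/(2\chi)\rfloor$. For every i.i.d.\ emission law there is a causal medium under which the expected total delay is at most $M/\lambda$ and
$$
I(\Svv;\Tmat)\le\log B+MB^{-3/2}\log\bigl(4e\sqrt B\bigr).
$$
So for fixed $\lambda$, the information per unit time that i.i.d.\ emission can guarantee is $O(\lambda\sqrt\chi\,\log(1/\chi))$, which tends to zero as $\rho\to\infty$.
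\end{theorem}

\section{Discussion \& Conclusion}

For a convex specification, or for any specification with feedback, the guaranteed capacity is set by the heaviest geometric backlog allowed. The exponential server of \cite{AV} is the case in which only $p_1$ is limited, so that bursts of size one suffice. A limit on $p_k$ calls for bursts of size $k$, and a general cost calls for a mixture of sizes.

Two questions from \cite{RMS} have definite answers when only the mean transit time is known. There is no best emission rate, since $C_t$ increases with $\rho$ toward $\lambda$, or one nat per mean transit time. Coordination is worth an unbounded factor at high load, since independent emission then guarantees almost nothing. A simple form of coordination suffices, namely release in packets of random size at Poisson times.

These are worst-case statements over media with arbitrary dependence. For a particular i.i.d.\ first-passage law they give a lower bound, and we do not determine the capacity of that law. We also leave open the exact capacity of nonconvex specifications without feedback, the keyless capacity of specifications that are not tight, and the effect of lost quanta.

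\begin{thebibliography}{99}
\small
\bibitem{RMS} C. Rose, S. Mian and R. Song. Timing channels with multiple identical quanta. arXiv:1208.1070, 2012.
\bibitem{RM1} C. Rose and I. S. Mian. Inscribed matter communication: Part I. arXiv:1606.05023, 2016.
\bibitem{RM2} C. Rose and I. S. Mian. Inscribed matter communication: Part II. arXiv:1606.05036, 2016.
\bibitem{EC} A. W. Eckford and C.-B. Chae. Scaling laws for molecular communication. arXiv:1404.0346, 2014.
\bibitem{FMEG} N. Farsad, Y. Murin, A. Eckford and A. Goldsmith. Capacity limits of diffusion-based molecular timing channels. arXiv:1602.07757, 2016.
\bibitem{GMN} A. Gohari, M. Mirmohseni and M. Nasiri-Kenari. Information theory of molecular communication: Directions and challenges. arXiv:1612.03360, 2016.
\bibitem{AV} V. Anantharam and S. Verd\'u. Bits through queues. \emph{IEEE Trans. Inf. Theory}, 42(1), 1996.
\bibitem{SV00} R. Sundaresan and S. Verd\'u. Robust decoding for timing channels. \emph{IEEE Trans. Inf. Theory}, 46(2), 2000.
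\bibitem{GH} J. Giles and B. Hajek. An information-theoretic and game-theoretic study of timing channels. \emph{IEEE Trans. Inf. Theory}, 48(9), 2002.
\bibitem{KS} S. Khanna and M. Sudan. Delays and the capacity of continuous-time channels. arXiv:1105.3425, 2011.
\bibitem{Bremaud} P. Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{SV06} R. Sundaresan and S. Verd\'u. Capacity of queues via point-process channels. \emph{IEEE Trans. Inf. Theory}, 52(6), 2006.
\bibitem{Kelly} F. P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Martin} J. B. Martin. Batch queues, reversibility and first-passage percolation. arXiv:0902.2026, 2009.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{LF} Y. Lomnitz and M. Feder. Universal communication over arbitrarily varying channels. \emph{IEEE Trans. Inf. Theory}, 59(6), 2013.
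\bibitem{Langberg} M. Langberg. Private codes or succinct random codes that are (almost) perfect. \emph{Proc. IEEE FOCS}, 2004.
\bibitem{Ahlswede} R. Ahlswede. Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 25, 1973.
\end{thebibliography}

\end{document}
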